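# A Telescoping Proof of the Error Bounds for α-Circulant Preconditioned Parallel-in-Time Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhou and Zhou analyzed the block $\alpha$-circulant preconditioned iteration for $y'+Ay=g$ with $A$ diagonalizable. For every stable one-step method they bounded the error reduction per iteration by $\alpha/(1-\alpha)$, in the maximum norm of the eigenvector coordinates. We give a simpler proof. Continue the current error past the final time by the homogeneous scheme. A telescoping sum shows that the next error is minus the sum of the later time windows, with weights $\alpha,\alpha^2,\dots$, and the theorem follows from the triangle inequality. The same argument covers linear $r$-step methods that satisfy the root condition, on at least $r$ time levels. For these, $k$ iterations multiply the error by at most $M(\alpha/(1-\alpha))^k$, where $M$ is the stability constant. From the second iteration on, we also obtain the factor $c\alpha/(1-c\alpha)$ for $\alpha<1/c$, with $c$ depending on $r$ alone.

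**Key words.** parallel-in-time iteration, $\alpha$-circulant preconditioner, stability, telescoping sum

## 1. Introduction

Consider the linear evolution problem

$$
y'+Ay=g,\qquad y(0)=y_0,\qquad A\in\mathbb C^{m\times m}, \tag{1.1}
$$

which arises, for example, from a spatial discretization of a diffusion, wave or Schrödinger equation. Solving such problems in parallel by diagonalizing in time goes back to Maday and Rønquist [10]. Later variants use a circulant or $\alpha$-circulant approximation of the time-stepping matrix inside an iteration [11, 5, 7].

To describe that iteration, write a one-step method with step size $\Delta t$ in the sign convention of [13]:

$$
y_{n+1}+Ry_n=\eta_n,\qquad n=0,\dots,N-1,\qquad R=\mathcal R(\Delta tA).
$$

Let $C(\alpha)$ be the $N\times N$ matrix with ones on the subdiagonal, $\alpha$ in position $(1,N)$ and zeros elsewhere, and put $B=C(0)$. The vector $\boldsymbol u=(y_1,\dots,y_N)$ solves an all-at-once system $\mathcal K\boldsymbol u=\boldsymbol b$. Its matrix and the preconditioner are

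$$
\mathcal K=I_t\otimes I_x+B\otimes R,\qquad \mathcal P_\alpha=I_t\otimes I_x+C(\alpha)\otimes R,
$$

where $I_t$ and $I_x$ are the identities of orders $N$ and $m$. Throughout, $0<\alpha<1$ and arithmetic is exact. The iteration is

$$
\boldsymbol u^{k+1}=\boldsymbol u^k+\mathcal P_\alpha^{-1}(\boldsymbol b-\mathcal K\boldsymbol u^k),\qquad k=0,1,\dots, \tag{1.2}
$$

so the error $\mathbf{err}^k=\boldsymbol u^k-\boldsymbol u$ obeys

$$
\mathbf{err}^{k+1}=\mathbf{err}^k-\mathcal P_\alpha^{-1}\mathcal K\,\mathbf{err}^k. \tag{1.3}
$$

Much of the existing analysis locates the eigenvalues of $\mathcal P_\alpha^{-1}\mathcal K$, either for particular integrators [7, 15] or for whole classes [14]. A recent GMRES theory for general block triangular Toeplitz systems is given in [8]. Wu, Zhou and Zhou [13] estimated the error itself. Their main theorem, restated in [3, 4], bounds the error reduction of (1.2) by $\alpha/(1-\alpha)$ when $A$ is diagonalizable and the one-step method is stable. Their second theorem states the bound $c\alpha/(1-c\alpha)$ for stable multistep methods.

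The proof in [13] is the simplest one we know of, and it is already elementary. It splits the iteration into scalar modes and recasts each mode as a difference equation with a head-tail coupled condition. It then uses monotonicity in time to reach an inequality with the new error on both sides, and solves that inequality. The multistep case takes a separate, longer argument with two such inequalities.

We replace these steps by one formula,

$$
\mathbf{err}^{k+1}=-\left(\alpha\boldsymbol w^1+\alpha^2\boldsymbol w^2+\alpha^3\boldsymbol w^3+\cdots\right), \tag{1.4}
$$

where $\boldsymbol w^1,\boldsymbol w^2,\dots$ are the successive windows of $N$ values obtained by continuing $\mathbf{err}^k$ with the homogeneous scheme. Stability bounds the windows, and $\alpha/(1-\alpha)$ is the sum of the weights. The derivation takes a few lines, shows along the way that $\mathcal P_\alpha$ is invertible, and is the same for one-step and multistep methods.

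The idea behind (1.4) is classical in other settings. Algebraically it is a Neumann series. It is also a form of the aliasing expansion that underlies Bini's approximate inversion of triangular Toeplitz matrices [2] and Lubich's computation of convolution quadrature weights [9]. Kressner, Massei and Zhu [6] use the dependence of $\mathcal P_\alpha^{-1}\boldsymbol b$ on $\alpha$ to design an interpolation method. Our contribution is to apply the expansion to the continued error, where it gives the estimates of [13] directly. No result from the references is used in our proofs.

Two points in the statements of [13] need correction. With $A=PD_AP^{-1}$, the norm must be weighted by $P^{-1}$. The proof there intends this, but the printed weight is $P$ (Remark 2.2). Also, for multistep methods the root condition alone does not give a constant independent of $\Delta t$ and $N$ in the first iteration (Remark 3.2). We prove that it does in every later iteration.

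Section 2 proves the main theorem, Section 3 treats multistep methods, and Section 4 concludes.

## 2. Convergence of (1.2) for one-step methods

We use the stability hypothesis of [13], without the condition that $\sigma(A)$ lie in the right half-plane, which is not needed.

**Assumption 1.** $A=PD_AP^{-1}$ with $D_A$ diagonal, and $|\mathcal R(\Delta t\lambda)|\le1$ for all $\lambda\in\sigma(A)$.

For $v\in\mathbb C^m$ and for block vectors $\boldsymbol v=(v_1,\dots,v_N)$, set

$$
\|v\|=\|P^{-1}v\|_\infty,\qquad \|\boldsymbol v\|=\max_n\|v_n\|=\|(I_t\otimes P^{-1})\boldsymbol v\|_\infty .
$$

The matrix $P^{-1}RP$ is diagonal with entries $\mathcal R(\Delta t\lambda)$, so Assumption 1 gives $\|Rv\|\le\|v\|$.

**Theorem 2.1** (cf. [13, Theorem 2.1]). *Let Assumption 1 hold and $0<\alpha<1$. Then $\mathcal P_\alpha$ is invertible and*

$$
\|\mathbf{err}^{k+1}\|\le\frac{\alpha}{1-\alpha}\,\|\mathbf{err}^k\|\qquad\text{for all }k\ge0. \tag{2.1}
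$$

*In particular, (1.2) converges linearly when $\alpha<1/2$.*

*Proof.* Take any $\boldsymbol w^0=(w_1,\dots,w_N)$. Continue it by $w_{n+1}=-Rw_n$ for $n\ge N$, and put $\boldsymbol w^j=(w_{jN+1},\dots,w_{jN+N})$. By stability, $\|\boldsymbol w^j\|\le\|\boldsymbol w^0\|$.

Both $(\mathcal P_\alpha-\mathcal K)\boldsymbol w^j$ and $-\alpha\mathcal K\boldsymbol w^{j+1}$ equal $(\alpha Rw_{jN+N},0,\dots,0)$. Hence

$$
\mathcal P_\alpha\boldsymbol w^j=\mathcal K\boldsymbol w^j-\alpha\mathcal K\boldsymbol w^{j+1},\qquad j\ge0. \tag{2.2}
$$

Multiply by $\alpha^j$ and sum over $j$. The right side telescopes:

$$
\mathcal P_\alpha\sum_{j\ge0}\alpha^j\boldsymbol w^j=\mathcal K\boldsymbol w^0. \tag{2.3}
$$

Since $\boldsymbol w^0$ is arbitrary and the unit triangular matrix $\mathcal K$ is invertible, $\mathcal P_\alpha$ is onto, hence invertible. For $\boldsymbol w^0=\mathbf{err}^k$, equations (1.3) and (2.3) give $\mathbf{err}^{k+1}=-\sum_{j\ge1}\alpha^j\boldsymbol w^j$. The norm of this sum is at most $\frac{\alpha}{1-\alpha}\|\mathbf{err}^k\|$. $\square$

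The constant in (2.1) is sharp. For $A=0$ a consistent method has $R=-I_x$. An error that is constant in time then equals all its later windows, so each iteration multiplies it by exactly $-\alpha/(1-\alpha)$.

**Remark 2.1.** Diagonalizability served only to define the norm. The proof works for every norm on $\mathbb C^m$ in which $\|R\|\le1$.

**Remark 2.2.** Estimate (2.1) can fail if the weight $P^{-1}$ is replaced by $P$. Take the explicit Euler method with $\Delta t=1$, $N=2$, $\alpha=2/5$ and

$$
P=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad D_A=\operatorname{diag}(0,\tfrac12).
$$

Let the last block of $\mathbf{err}^0$ have eigenvector coordinates $(81,-162)$. By (1.4), the two blocks of $\mathbf{err}^1$ have coordinates $(-54,36)$ and $(-54,18)$, and those of $\mathbf{err}^2$ have coordinates $(36,-4)$ and $(36,-2)$. Multiplying these by $P^2$ gives

$$
\|(I_t\otimes P)\mathbf{err}^1\|_\infty=36,\qquad \|(I_t\otimes P)\mathbf{err}^2\|_\infty=32>\tfrac23\cdot36 .
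$$

## 3. Convergence of (1.2) for linear multistep methods

The iteration was studied for backward differentiation formulas in [12] and for general multistep methods in [13]. An $r$-step method for (1.1) has the form

$$
\sum_{i=0}^rA_iy_{n-i}=\Delta t\sum_{i=0}^rb_ig_{n-i},\qquad A_i=a_iI_x+\Delta t\,b_iA .
$$

We number the unknown time levels $1,\dots,N$, with $N\ge r$. As usual, $A_0$ is taken to be invertible, so that the scheme determines its solution. The all-at-once matrix, which is then invertible, and its block $\alpha$-circulant preconditioner are

$$
\mathcal K=\sum_{i=0}^rB^i\otimes A_i,\qquad 
\mathcal P_\alpha=\sum_{i=0}^rC(\alpha)^i\otimes A_i=\mathcal K+\alpha\sum_{i=1}^r(B^\top)^{N-i}\otimes A_i .
$$

**Assumption 2.** $A=PD_AP^{-1}$ with $D_A$ diagonal. For each $z\in\sigma(\Delta tA)$, all roots of $p(s;z)=\sum_{i=0}^r(a_i+zb_i)s^{r-i}$ satisfy $|s|\le1$, and those with $|s|=1$ are simple.

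We keep the norms of Section 2. Consider the homogeneous scheme

$$
\sum_{i=0}^rA_iw_{n-i}=0. \tag{3.1}
$$

Each coordinate of $P^{-1}w_n$ satisfies a scalar recurrence with characteristic polynomial $p(\cdot\,;z)$ for some $z\in\sigma(\Delta tA)$. By Assumption 2 and the Jordan form, the companion matrices of these finitely many recurrences have bounded powers. So there is a least constant $M\ge1$ such that

$$
\sup_{n\ge1}\|w_n\|\le M\max_{1\le i\le r}\|w_i\| \tag{3.2}
$$

whenever (3.1) holds for all $n>r$. This is the stability constant called $c_0$ in [13]. It depends only on the method and on $\sigma(\Delta tA)$.

**Theorem 3.1** (cf. [13, Theorem 3.1]). *Let Assumption 2 hold, with $A_0$ invertible, $N\ge r$ and $0<\alpha<1$. Then $\mathcal P_\alpha$ is invertible, and the following estimates hold.*

*(i) For all $k\ge0$ and $\ell\ge1$,*

$$
\|\mathbf{err}^{k+\ell}\|\le M\Big(\frac{\alpha}{1-\alpha}\Big)^{\ell}\|\mathbf{err}^k\| .
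$$

*In particular, (1.2) converges when $\alpha<1/2$.*

*(ii) Let $c=(2^r-1)^{2r-1}$. If $\alpha<1/c$, then*

$$
\|\mathbf{err}^{k+1}\|\le\frac{c\alpha}{1-c\alpha}\,\|\mathbf{err}^k\|\qquad\text{for all }k\ge1 .
$$

*Proof.* (i) Continue any $\boldsymbol w^0=(w_1,\dots,w_N)$ by imposing (3.1) for $n>N$, and define the windows $\boldsymbol w^j$ as before. Then $\boldsymbol w^j=\mathcal T^j\boldsymbol w^0$, where $\mathcal T$ is the linear map $\boldsymbol w^0\mapsto\boldsymbol w^1$. Applying (3.2) with the last $r$ blocks of $\boldsymbol w^0$ as starting values gives $\|\mathcal T^j\|\le M$ for all $j$.

For $1\le n\le N$, put $\nu=(j+1)N+n$. The $n$-th blocks of $\alpha\mathcal K\boldsymbol w^{j+1}$ and $(\mathcal P_\alpha-\mathcal K)\boldsymbol w^j$ are

$$
\alpha\sum_{i<n}A_iw_{\nu-i}\qquad\text{and}\qquad\alpha\sum_{i\ge n}A_iw_{\nu-i},
$$

where $0\le i\le r$. They add up to zero by (3.1), which proves (2.2). As in Section 2, we obtain (2.3), the invertibility of $\mathcal P_\alpha$, and

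$$
\mathbf{err}^{k+1}=-\sum_{j\ge1}\alpha^j\mathcal T^j\,\mathbf{err}^k. \tag{3.3}
$$

The $\ell$-th power of $\sum_{j\ge1}\alpha^j\mathcal T^j$ is a series in powers of $\mathcal T$ whose coefficients are nonnegative and sum to $(\alpha/(1-\alpha))^\ell$. Each power of $\mathcal T$ has norm at most $M$, so (i) follows.

(ii) Let $H$ be the subspace of vectors $(w_1,\dots,w_N)$ that satisfy (3.1) for $r<n\le N$. The range of $\mathcal T$ lies in $H$, so $\mathbf{err}^k\in H$ for $k\ge1$ by (3.3). It suffices to prove

$$
\|\mathcal T\boldsymbol w\|\le c\,\|\boldsymbol w\|\qquad\text{for }\boldsymbol w\in H, \tag{3.4}
$$

because (3.3) then gives the factor $\sum_{j\ge1}(c\alpha)^j=c\alpha/(1-c\alpha)$.

The continuation of $\boldsymbol w\in H$ satisfies (3.1) for all $n>r$. Let $\xi_n$, $n\ge1$, be one fixed coordinate of $P^{-1}w_n$, and let $S$ be the shift $(S\xi)_n=\xi_{n+1}$. Then $\prod_{i=1}^r(S-s_i)\,\xi=0$, where the $s_i$ are the roots of the corresponding $p(\cdot\,;z)$.

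Put $d=\lfloor N/r\rfloor\ge1$. Since $s-s_i$ divides $s^d-s_i^d$, we also have $\prod_{i=1}^r(S^d-s_i^d)\,\xi=0$. Expanding this product and using $|s_i|\le1$ gives

$$
|\xi_n|\le(2^r-1)\max_{1\le i\le r}|\xi_{n-id}|\qquad\text{for }n>rd .
$$

Thus $\mu_n=\max_{1\le\nu\le n}|\xi_\nu|$ satisfies $\mu_{n+d}\le(2^r-1)\mu_n$ for $n\ge N$. As $N\le rd+r-1\le(2r-1)d$, we get $\mu_{2N}\le c\,\mu_N$. Taking the maximum over the coordinates proves (3.4). $\square$

**Remark 3.1.** Part (i) alone replaces the multistep argument of [13]. That argument arrives at the factor $M^2\alpha/(1-M^2\alpha)$ for $\alpha<M^{-2}$, and the factor $M\alpha/(1-\alpha)$ in (i) is never larger. Part (ii) is included because $M$ need not be bounded uniformly in $\Delta t$. It supplies a constant independent of $\Delta t$, $N$ and $\sigma(A)$. Inequality (3.4) is a crude estimate of the kind familiar from Turán's power sum method; see [1] for related bounds.

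**Remark 3.2.** Under Assumption 2 alone, (ii) cannot hold for $k=0$ with any $c$ independent of $\Delta t$ and $N$. Take $m=1$, $A=\mathrm i$ and the leap-frog method, so that

$$
p(s;\mathrm i\Delta t)=s^2+2\mathrm i\Delta t\,s-1 .
$$

For $0<\Delta t<1$ the roots $-\mathrm i\Delta t\pm\sqrt{1-\Delta t^2}$ are simple and of modulus one, so Assumption 2 holds.

At $\Delta t=1$ there is a double root $-\mathrm i$. Continuations then grow at most linearly, so (2.3), the invertibility of $\mathcal P_\alpha$ and (1.4) remain valid. Let $N$ be a multiple of $4$ and $\mathbf{err}^0=(0,\dots,0,1)$. The continuation is $w_n=(n-N+1)(-\mathrm i)^n$, and the last entry of $\mathbf{err}^1$ is $-\sum_{j\ge1}\alpha^j(jN+1)$. Hence

$$
\|\mathbf{err}^1\|>\alpha N\,\|\mathbf{err}^0\| .
$$

By continuity, this strict inequality persists for $\Delta t$ slightly below $1$. Since $N$ can be arbitrarily large, no uniform bound exists for any fixed $\alpha$.

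## 4. Conclusion and discussion

The estimates for stable one-step and multistep methods both come from the telescoping identity (2.3). It writes the new error as a weighted sum of later windows of the old one, so that a bound on the time stepping becomes a bound on the iteration.

The experiments in [13] with the four-step backward differentiation formula show one slow iteration followed by ratios close to $\alpha/(1-\alpha)$, and the authors leave this for further study. Theorem 3.1(i) accounts for the long-run rate: the constant $M$ enters once, however many iterations are performed. It does not assert that each individual ratio is at most $\alpha/(1-\alpha)$. The constant in Theorem 3.1(ii) equals the sharp value $1$ for $r=1$, and we have not tried to optimize it for $r\ge2$.
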